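\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\Top}[1]{\textnormal{Top-}\ensuremath{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\Ind}{\mathbf{1}}

\title{Trading Choices for Depth:\\ A Short Proof of the Greediness Hierarchy Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
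We give a short proof of the \emph{greediness hierarchy theorem} of Blanc, Lange, Pabbaraju, Sullivan, Tan, and Tiwari. The theorem concerns \Top{k}, a decision tree learner that tries the $k$ highest-scoring features at each node, and says that one more candidate can raise its accuracy from $\frac12+\eps$ to $1-\eps$. A second, more technical argument of theirs gives a restricted version for monotone distributions.

We obtain both results from one example: a parity of two bits, together with $m$ features that on rare occasions certify that the label is $1$. On this example, \Top{k} with depth budget $h\ge2$ is perfectly accurate if $k+h\ge m+3$, and barely beats guessing otherwise. The proof compares scores by a single inequality and needs that comparison on a single path of the tree. It uses no earlier result about decision trees or Boolean functions.
\end{abstract}

\section{Introduction}
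\label{sec:intro}

Decision trees are usually learned greedily. ID3~\cite{Qui86}, C4.5~\cite{Qui93}, and CART~\cite{BFSO84} give each feature a score, commit to the winner, and recurse. Blanc, Lange, Pabbaraju, Sullivan, Tan, and Tiwari~\cite{TopK} proposed postponing this commitment. Their algorithm \Top{k}, shown in Figure~\ref{fig:topk}, builds a tree under each of the $k$ leading features and keeps the one that fits the sample best.

Their main theorem shows that every increment of $k$ can make the difference between guessing and near-perfect prediction. They prove it with a noisy parity on as many bits as the depth budget. For monotone distributions they start again with a mixture of Tribes and Majority, and obtain a separation only between values of $k$ that are far apart. Both arguments import results from~\cite{BLT20a}. This leads us to ask:
\begin{quote}
{\sl Is there one example, small enough to analyze straight from the definitions, that explains the whole hierarchy?}
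\end{quote}
We show that there is, and that a parity of two bits is enough for every depth.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\linewidth}
\vspace{3pt}
$\Top{k}(\mcH,S,h)$, for a scoring function $\mcH$, a labeled sample $S$, and a depth budget $h$:
\begin{enumerate}
\item If $h=0$ or $S$ is \emph{pure} (no two of its labels differ), output a leaf with a majority label.
\item Rank the features not yet queried on the current path by decreasing score $\mcH(S,i)$. The first $k$ of them, or all if fewer remain, are the \emph{candidates}.
\item For each candidate $i$, form the tree that queries $i$ and, on answer $b\in\{0,1\}$, continues with $\Top{k}(\mcH,S_b,h-1)$. Here $S_b$ is the part of $S$ on which feature $i$ equals $b$.
\item Of these trees, output one with the fewest errors on $S$.
\end{enumerate}
\vspace{0pt}
\end{minipage}}
\caption{The algorithm of~\cite{TopK}, including the convention from their Appendix~B that no path queries a feature twice. Ties may be broken arbitrarily.}
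\label{fig:topk}
\end{figure}

\subsection{Our contributions}

\subsubsection{The hierarchy theorems from a single example}

Throughout, $\mcH$ is an arbitrary fixed impurity-based heuristic (Definition~\ref{def:impurity}), as in~\cite{TopK}. The \emph{accuracy} of a tree is the probability that it correctly labels a fresh example from the data distribution. We first state the result to be reproved. It is Theorem~2 of~\cite{TopK}, and the case $K=k+1$ is their Theorem~1.

\begin{theorem}[Greediness hierarchy theorem]
\label{thm:hierarchy}
Let $\eps,\delta\in(0,1)$, $1\le k<K$, and $h\ge2$. Some distribution $\mcD$ and some $n$ have the following property. With probability at least $1-\delta$ over the training sample $\bS\sim\mcD^n$, the accuracy of \Top{K} with budget $h$ is at least $1-\eps$, while that of \Top{k} with any budget up to $h+(K-k-1)$ is at most $\frac12+\eps$.
\end{theorem}

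The hypothesis $h\ge2$ is not written in~\cite{TopK}, but the proof there needs it too, since a parity of one bit is correlated with that bit. Appendix~\ref{app:depth-one} shows that the statement fails for $h=1$.

We deduce Theorem~\ref{thm:hierarchy} from an exact threshold, at which one more choice is worth precisely one more level of depth.

\begin{theorem}[Generalization of Theorem~\ref{thm:hierarchy}]
\label{thm:threshold}
For every $m\ge1$ and $\eps\in(0,1)$ there is a distribution $\mcD_{m,\eps}$ such that, with probability tending to $1$ as $n\to\infty$, the following holds for a sample $\bS\sim\mcD_{m,\eps}^n$ and all $k\ge1$ and $h\ge0$ simultaneously. The accuracy of \Top{k} with budget $h$ is
\[
\text{exactly } 1 \ \text{ if } k+h\ge m+3 \text{ and } h\ge2,
\qquad\qquad
\text{at most } \tfrac{1+\eps}{2} \ \text{ if } k+h\le m+2 .
\]
\end{theorem}

Theorem~\ref{thm:hierarchy} follows by taking $m=K+h-3\ge1$, because then $K+h=m+3$ and $k+(h+K-k-1)=m+2$. The labels of $\mcD_{m,\eps}$ are given by a monotone formula, so the same proof also gives the monotone separation.

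\begin{theorem}[The hierarchy for monotone distributions]
\label{thm:monotone}
For every choice of parameters in Theorem~\ref{thm:hierarchy}, the distribution $\mcD$ can be taken to be monotone.
\end{theorem}

This contains Theorem~3 of~\cite{TopK}, which assumes $\tilde\Omega(h)\le K\le\tilde O(h^2)$ and $k\le K-h$, and gives both algorithms budget $h$.

\subsubsection{What becomes simpler}

The complete proof is in Section~\ref{sec:theory}. It shortens the earlier one in three places.

\begin{itemize}
\item \emph{Failure.} In~\cite{TopK}, scores are converted to correlations by~\cite[Proposition~7.7]{BLT20a}, and the correlations are compared along every path. Here each misleading feature splits off a pure leaf, so its score is positive by one line, inequality~\eqref{eq:score}. Almost all examples go the same way at these splits, so we follow only one path.

\item \emph{Success.} The earlier proof defines a search space, proves by induction that the algorithm optimizes over it, places a complete parity tree inside it, and transfers accuracies from the sample to the distribution. Here one induction shows that the training error is zero, and the sample contains the whole support.

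\item \emph{Monotonicity.} The earlier proof needs a second distribution and a second pair of lemmas. These use estimates for Tribes, a lemma on random restrictions of Majority~\cite[Lemma~7.4]{BLT20a}, and three constraints on the parameters. Here identity~\eqref{eq:dnf} replaces all of this.
\end{itemize}

The proof also covers impurity functions that are not strictly concave. The definition allows these, but they can destroy the strict ranking on which the earlier proof relies. For $\mcG(p)=\min\{1,4p,4(1-p)\}$ and $\eps<\frac12$, every feature of the parity distribution in~\cite{TopK} scores $0$ at the root.

The earlier constructions do have one property that ours lacks: their features are uniformly distributed. None of the three theorems of~\cite{TopK} asserts this, and we do not reprove it.

\section{Related work}

\paragraph{The work of~\cite{TopK}.}
This is the closest work, and it contains the only earlier proof of the hierarchy theorem that we know. We keep its plan of hiding a parity behind weakly informative features and counting how many of them remain to fill the candidate list. We change two things. The weak features become rare one-sided certificates, which removes the label noise. The depth parameter moves from the length of the parity to the number of weak features, so one distribution serves all $k$ and $h$.

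\paragraph{Guarantees and lower bounds for greedy algorithms.}
A parity of two bits is the classical hard case for impurity-based splitting~\cite{KM96,Kea96}; see~\cite{BLQT21} for an account and for lower bounds under all balanced product distributions. Our rare features are reminiscent of the end-cut preference discussed in~\cite{BFSO84}. Making a function monotone by supplying the complements of its inputs is the standard double-rail device from circuit complexity. The guarantees for greedy learning of monotone targets in~\cite{BLT20a,BLT20b} assume independent features, so they do not apply to our example.

\paragraph{Lookahead trees.}
It is well known that greedy splitting completes a two-bit parity once the first split is right. Kohler, Akrour, and Preux~\cite{KAP25} use this to separate their algorithm from CART, and Zou et al.~\cite{ZRM26} illustrate lookahead with a parity and distracting features. We use the same observation in Lemma~\ref{lem:succeeds}. Babbar, McTavish, Rudin, and Seltzer~\cite{BMRS25} adapt the Tribes construction of~\cite{TopK} to separate lookahead from greedy learning, and Wang et al.~\cite{WMB26} prove such a separation for regression. These results do not compare \Top{k} with \Top{(k+1)}.

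\section{Background: Impurity-based heuristics}

\begin{definition}[Impurity-based heuristic]
\label{def:impurity}
Call $\mcG:[0,1]\to[0,1]$ an \emph{impurity function} if it is concave, $\mcG(p)=\mcG(1-p)$, $\mcG(0)=0$, and $\mcG(\frac12)=1$. The associated heuristic gives feature $i$ the score
\[
\mcH(S,i)=\mcG(p)-(1-q)\,\mcG(p_0)-q\,\mcG(p_1).
\]
Here $q$ is the fraction of $S$ on which feature $i$ equals $1$, and $p,p_0,p_1$ are the frequencies of label $1$ in $S,S_0,S_1$. An empty part contributes $0$. Scores on a distribution are defined likewise, with probabilities in place of frequencies.
\end{definition}

By concavity, $\mcG$ is positive and continuous on $(0,1)$ and nondecreasing on $[0,\frac12]$. Positivity implies that a score reaches the upper bound $\mcG(p)$ exactly when both parts are pure. Hence:
\begin{equation}
\label{eq:perfect}
\text{if some unqueried feature splits $S$ into pure parts, then so does the top-ranked one.}
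\end{equation}

\section{An exact tradeoff between choices and depth}
\label{sec:theory}

Random variables are set in bold, and $[m]=\{1,\dots,m\}$.

\paragraph{Intuition for the proof.}
The features that determine the label are individually useless, so they rank below $m$ \emph{decoys}, each of which identifies a few positive examples. Almost every example answers $0$ to all decoys. Along that path, a useful feature becomes a candidate only when fewer than $k$ decoys remain, which takes $m-k+1$ queries. Two more queries then determine the label. The required depth is therefore $m-k+3$.

\subsection{Proof of Theorem~\ref{thm:threshold}}

\paragraph{Description of $\mcD_{m,\eps}$.}
Independently draw two fair bits $\bx_1,\bx_2$ and an index $\bJ$, which is $0$ with probability $1-\eps$ and otherwise uniform in $[m]$. The label is $\by=\Ind[\bx_1=\bx_2]$. There are $m+4$ features:
\[
\underbrace{\bx_1,\quad \bx_2,\quad \bx_3=1-\bx_1,\quad \bx_4=1-\bx_2}_{\text{core features}},
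\qquad\qquad
\underbrace{\bz_j=\by\cdot\Ind[\bJ=j]\quad (j\in[m])}_{\text{decoys}} .
\]
The features $\bx_3,\bx_4$ are included only for the sake of Theorem~\ref{thm:monotone}. Two properties are immediate:
\begin{enumerate}
\item[(a)] For each core feature $\bx_i$, the variables $\bx_i,\by,\bJ$ are independent, and $\bx_i,\by$ are fair bits.
\item[(b)] Once the value of one core feature is fixed, another core feature determines the label.
\end{enumerate}
Theorem~\ref{thm:threshold} is the conjunction of the next two lemmas. In both, ``with high probability'' means with probability tending to $1$ as $n\to\infty$, over $\bS\sim\mcD_{m,\eps}^n$.

\begin{lemma}[\Top{k} succeeds above the threshold]
\label{lem:succeeds}
With high probability, \Top{k} with budget $h$ has accuracy $1$ whenever $h\ge2$ and $k+h\ge m+3$.
\end{lemma}

\begin{lemma}[\Top{k} fails below the threshold]
\label{lem:fails}
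With high probability, \Top{k} with budget $h$ has accuracy at most $\frac{1+\eps}2$ whenever $k+h\le m+2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:succeeds}]
With high probability $\bS$ contains all $2m+4$ points of the support, so it suffices to show that the training error is zero. We prove this, by induction on $h$, for every call with budget $h\ge2$ in which no core feature has been queried and at most $k+h-3$ decoys are unqueried. If the sample of the call is pure, we are done. Otherwise, by Step~4, we need only one candidate whose tree makes no errors.

Suppose some candidate is a core feature. In each of its branches, (b) provides a split into pure parts. By~\eqref{eq:perfect}, the recursive call, whose budget is $h-1\ge1$, fits that branch exactly.

Otherwise the candidates are $k$ decoys. Then $k\le k+h-3$, so $h\ge3$. Querying any candidate lowers both the budget and the number of unqueried decoys by one, so both of its recursive calls make no errors by induction.
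\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fails}]
\emph{Decoys rank first.} Fix $Q\subsetneq[m]$ and condition the distribution on $\bz_j=0$ for all $j\in Q$. This event depends only on $(\by,\bJ)$. By (a), each core feature is still independent of the label, and so has score $0$.

Now consider a decoy $\bz_j$ with $j\notin Q$, in the notation of Definition~\ref{def:impurity}. We have $q>0$ and $p_1=1$. Setting decoys to $0$ discards only positive examples and keeps those with $\bJ=0$, so $0<p_0\le p\le\frac12$. The score of $\bz_j$ is therefore
\begin{equation}
\label{eq:score}
\mcG(p)-(1-q)\,\mcG(p_0)\ \ge\ q\,\mcG(p)\ >\ 0 .
\end{equation}
By the law of large numbers, the scores on the corresponding part of $\bS$ converge to these values. Indeed, each argument of $\mcG$ either tends to a point of $(0,1)$, where $\mcG$ is continuous, or is exactly $1$ in the sample too. There are finitely many sets $Q$. So, with high probability, at every node reached only by answers $0$ to decoys, all unqueried decoys score strictly higher than all core features. Fix such a sample.

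\emph{One path decides the accuracy.} From the root of the output tree, follow the $0$-edge for as long as the current node queries a decoy, and let $v$ be the node where this stops. Every example with $\bJ=0$ reaches $v$. If $v$ is not a leaf, it queries a core feature. That feature was a candidate, so at most $k-1$ decoys were unqueried. Thus $v$ has depth at least $m-k+1\ge h-1$, and its children are leaves.

In either case, given $\bJ=0$, the prediction is a function of one fixed core feature. By (a), it is wrong with conditional probability $\frac12$. The error of the tree is thus at least $\frac{1-\eps}2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:monotone}}

A data distribution is \emph{monotone} if the conditional probability of label $1$ is nondecreasing in the feature vector, under the coordinatewise order. The labels of $\mcD_{m,\eps}$ are given by the monotone function
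\begin{equation}
\label{eq:dnf}
f(x,z)=(x_1\wedge x_2)\vee(x_3\wedge x_4).
\end{equation}
So the distribution used for Theorem~\ref{thm:hierarchy} is already monotone.

One may also ask for full support, so that the conditional probability is defined on the entire cube. Choose $n$ so that Theorem~\ref{thm:threshold} fails with probability at most $\delta/2$, and let $\eta=\min\{\eps/2,\,\delta/(2n)\}$. With probability $\eta$, replace each example by a uniform point of $\{0,1\}^{m+4}$ labeled by $f$. The sample is unchanged except with probability at most $\delta/2$, and the accuracy of every tree moves by at most $\eps/2$. The bounds $1-\eps$ and $\frac12+\eps$ follow. \qed

\section{Conclusion}

The greediness hierarchy, its version with unequal depths, and its monotone version all follow from one count: of the $m$ decoys, \Top{k} can look past $k-1$ and must spend a level on each of the others.

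Our example becomes monotone because its features are dependent. We leave open whether \Top{(k+1)} and \Top{k} can be separated as sharply on a monotone distribution with uniform features. The construction of~\cite{TopK} has uniform features, but its analysis requires a gap of $h$ between the two numbers of candidates.

\appendix

\section{Deferred from Section~\ref{sec:intro}: Depth budget one}
\label{app:depth-one}

We show that Theorem~\ref{thm:hierarchy} cannot be extended to $h=1$. This is not used in the proofs above.

Let $e_i$ be the training error rate of the depth-one tree that queries feature $i$ and has majority labels at its leaves. For the impurity function $\mcG(p)=2\min\{p,1-p\}$, the score of $i$ is $\mcG(p)-2e_i$. The top-ranked candidate therefore already has the fewest errors. If ties in Steps~2 and~4 go to the lowest index, then \Top{k} with budget $1$ outputs the same tree for every $k$, on every sample. So \Top{k} and \Top{(k+1)} cannot be separated once $\eps<\frac14$.

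Entropy and the Gini index face a similar obstruction when scores and errors are computed on the distribution itself. For any impurity function, concavity gives
\[
2e_i\ \le\ (1-q)\,\mcG(p_0)+q\,\mcG(p_1)\ \le\ \mcG(e_i),
\]
and the top-ranked feature minimizes the middle expression. If some tree of depth one has error at most $\eps\le\frac12$, then \Top{1} has error at most $\mcG(\eps)/2$. For these two functions, that bound tends to $0$ with $\eps$.

\end{document}
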